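\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Om}{\Omega}

\begin{document}
\title[The Cheeger constant of parallel bodies]{A short proof of the monotonicity of the Cheeger constant for parallel bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ftouhi's theorem that $\sqrt{|\Om_t|}\,h(\Om_t)$ decreases along the parallel bodies $\Om_t$ of a planar convex body, including the description of where the decrease is strict. Here $|\cdot|$ is the area and $h$ the Cheeger constant. We observe that this quantity equals $\sqrt\pi$ plus the slope of a chord of the concave function $t\mapsto\sqrt{|\Om_t|}$, and that both ends of the chord move to the right as $t$ grows. We also give a concavity proof of Ftouhi's formula for the derivative of $t\mapsto h(\Om_t)$ in any dimension.
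\end{abstract}

\maketitle

\section{Introduction}

Let $\K^n$, $n\ge2$, be the class of convex bodies of $\R^n$, that is, of compact convex sets with interior points. The \emph{Cheeger constant} of $\Om\in\K^n$ is
$$h(\Om):=\inf\left\{\frac{P(E)}{|E|}\ \Big|\ E\subset\Om\ \text{measurable},\ |E|>0\right\},$$
where $P$ is the perimeter in $\R^n$ and $|\cdot|$ the volume. Minimizers are called \emph{Cheeger sets}; see \cite{parini} for a survey. A convex body has exactly one Cheeger set $C^\Om$ \cite{AC}. In the plane, Kawohl and Lachand-Robert \cite{KLR} expressed both $C^\Om$ and $h(\Om)$ through parallel bodies.

Let $B$ be the closed unit ball and $r(\Om)$ the inradius of $\Om$. The \emph{parallel bodies} of $\Om$ are
$$\Om_t:=\begin{cases}\{x\in\R^n\ |\ x+|t|B\subset\Om\}&\text{if }t\le0,\\ \Om+tB&\text{if }t>0.\end{cases}$$
They belong to $\K^n$ exactly when $t>-r(\Om)$. Working with open sets instead would change neither their volumes nor their Cheeger constants. The equality cases below involve the following class.

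\begin{definition}
Let $U(\Om)$ be the set of outer unit normals of $\Om\in\K^n$ at the boundary points that lie on only one supporting hyperplane. The \emph{form body} of $\Om$ is
$$\Om^\star:=\{x\in\R^n\ |\ \langle x,u\rangle\le1\ \text{for all }u\in U(\Om)\}.$$
We call $\Om$ a \emph{tangential body} if $\Om$ and $\Om^\star$ are homothetic.
\end{definition}

Several scale-invariant quantities are known to be non-increasing along the family $(\Om_t)$. Matheron \cite{matheron} treated $|\cdot|/r^n$ and Larson \cite{larson} treated $P/r^{n-1}$. The isoperimetric quotient was studied by Domokos and L\'angi \cite{DL}, by Richter and Saor\'in G\'omez \cite{RS} and, in the anisotropic setting, by Crasta \cite{crasta}. For the Cheeger constant, Ftouhi proved the following result \cite[Theorem 1.2]{F}. Our purpose is to simplify its proof.

\begin{theorem}[Ftouhi]\label{th:main}
Let $\Om\in\K^2$ and set $F(t):=\sqrt{|\Om_t|}\,h(\Om_t)$. If $-r(\Om)<s<t$, then $F(s)\ge F(t)$, with equality if and only if $\Om_t$ is a tangential body. In particular:
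\begin{itemize}
\item for a disc, $F$ is constant on $(-r(\Om),+\infty)$;
\item for any other body, the number
$$\tau_\Om:=\inf\{t>-r(\Om)\ |\ \Om_t\ \text{is not a tangential body}\}$$
satisfies $\tau_\Om\le0$, and $F$ is constant on $(-r(\Om),\tau_\Om)$ and strictly decreasing on $(\tau_\Om,+\infty)$.
\end{itemize}
\end{theorem}

The proof rests on the identity
\begin{equation}\label{eq:idea}
F(t)=\sqrt\pi+\frac{g(t)-g(a(t))}{t-a(t)},\qquad\text{where}\quad g(t):=\sqrt{|\Om_t|},\quad a(t):=t-\frac1{h(\Om_t)}.
\end{equation}
Since $g$ is concave and $a$ is increasing, the right-hand side cannot increase. This argument compares with earlier work as follows.
\begin{itemize}
\item The proof in \cite{F} rescales two parallel bodies to unit area and compares the areas of their inner parallel sets at every depth. This takes Matheron's inequality with its equality case, the derivative of the area, the concavity of the perimeter and a smoothing argument. We need neither the comparison nor any of these four tools, and use the classical Brunn--Minkowski theorem once instead. As in \cite{F}, the Cheeger constant enters through the formula of \cite{KLR}.
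\item Fattah, Ftouhi and Saracco \cite{FFS} recently recovered Theorem \ref{th:main} from the monotonicity of the whole isoperimetric profile. Their proof of that monotonicity starts from the comparison of \cite{F}; see \cite[Lemma 3.1]{FFS}. They also relate the sign of the derivative of the profile to a concavity property of the volume of parallel bodies \cite[Section 4]{FFS}.
\item The concavity of $g$ is classical. Richter and Saor\'in G\'omez \cite[Theorem 3.4]{RS} used it for the isoperimetric quotient, which is read from the \emph{tangents} to the graph of $g$. Our first step, including the treatment of equality, is taken from their argument. What we add is that the Cheeger constant is read from a monotone family of \emph{chords} of the same graph.
\end{itemize}

The paper \cite{F} also contains a differentiation formula \cite[Theorem 1.3]{F}. It plays no role in the proof of Theorem \ref{th:main}, but it too has a short proof by concavity.

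\begin{theorem}[Ftouhi]\label{th:derivative}
For every $\Om\in\K^n$, $n\ge 2$, the map $t\mapsto h(\Om_t)$ is differentiable at $0$, with derivative
$$\frac1{|C^\Om|}\int_{\partial C^\Om}\kappa\,d\Hm^{n-1}-h(\Om)^2=\frac1{|C^\Om|}\int_{\partial C^\Om\cap\partial\Om}\big(\kappa-h(\Om)\big)\,d\Hm^{n-1},$$
where $\kappa$ is the sum of the principal curvatures of $\partial C^\Om$.
\end{theorem}

The proof in \cite{F} uses the convergence of the Cheeger sets of $\Om_t$ and a uniform bound on their curvatures. Ours involves only the Cheeger set of $\Om$. In exchange, it uses the Brunn--Minkowski inequality for the $p$-Laplacian \cite{CCS}.

\medskip
\textbf{Outline of the paper:} Section \ref{s:prelim} states the known results needed for Theorem \ref{th:main}. Section \ref{s:proofs} contains the two proofs. In Section \ref{s:discussion}, other chords of $g$ yield two sharp bounds on $h$ and the area comparison of \cite{F}.

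\section{Notations and preliminaries}\label{s:prelim}

Two bodies are \emph{homothetic} if one is the image of the other under a map $x\mapsto\gamma x+x_0$ with $\gamma>0$. Such maps do not change the form body, so they preserve the class of tangential bodies. In the plane they also preserve $\sqrt{|\cdot|}\,h(\cdot)$.

If $\sigma$ is the support function of $\Om\in\K^n$, then for either sign of $t$,
$$\Om_t=\{x\in\R^n\ |\ \langle x,u\rangle\le\sigma(u)+t\ \text{for all }u\in\mathbb S^{n-1}\}.$$
Two standard properties can be read from this formula:
\begin{align}
(\Om_t)_{-c}&=\Om_{t-c}&&\text{for }c\ge0,\label{eq:semigroup}\\
(1-\theta)\Om_x+\theta\Om_z&\subset\Om_{(1-\theta)x+\theta z}&&\text{for }x,z>-r(\Om),\ \theta\in[0,1].\label{eq:family}
\end{align}
In particular $r(\Om_t)=r(\Om)+t$. The proof of Theorem \ref{th:main} uses the following three published results and no others.

\begin{itemize}
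\item[(A)] \emph{The Brunn--Minkowski theorem} \cite[Theorem 7.1.1]{schneider}. For $L,M\in\K^2$ and $\theta\in(0,1)$,
$$\sqrt{|(1-\theta)L+\theta M|}\ge(1-\theta)\sqrt{|L|}+\theta\sqrt{|M|},$$
with equality if and only if $L$ and $M$ are homothetic.
\item[(B)] \emph{Homothetic inner parallel bodies} \cite[Lemma 3.1.14]{schneider}. For $L\in\K^2$ and $0<c<r(L)$, the body $L_{-c}$ is homothetic to $L$ if and only if $L$ is a tangential body. (The lemma is phrased there for homothets of tangential bodies of $B$. By \cite[Theorem 2.2.10]{schneider}, these are the bodies homothetic to their form body.)
\item[(C)] \emph{The formula of Kawohl and Lachand-Robert} \cite[Theorem 1]{KLR}. For $L\in\K^2$, the number $\rho=1/h(L)$ lies in $(0,r(L))$ and satisfies $|L_{-\rho}|=\pi\rho^2$.
\end{itemize}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:main}}

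The function $g(t)=\sqrt{|\Om_t|}$ is positive and non-decreasing on $I:=(-r(\Om),+\infty)$. For $x<y$ in $I$, we write
$$m(x,y):=\frac{g(y)-g(x)}{y-x}.$$

\textbf{\textit{First step: $g$ is concave.}} Let $x<y<z$ in $I$, with $y=(1-\theta)x+\theta z$. By \eqref{eq:family} and (A),
$$g(y)\ge\sqrt{|(1-\theta)\Om_x+\theta\Om_z|}\ge(1-\theta)g(x)+\theta g(z).$$
If the two ends are equal, then $\Om_z$ is homothetic to $\Om_x=(\Om_z)_{-(z-x)}$, so it is tangential by (B). In terms of slopes, this says that
\begin{equation}\label{eq:chords}
m(x,y)\ge m(x,z)\ge m(y,z),\quad\text{both strictly if $\Om_z$ is not tangential.}
\end{equation}

\textbf{\textit{Second step: $F-\sqrt\pi$ is the slope of a chord that moves to the right.}} Let $t\in I$ and $a(t)=t-1/h(\Om_t)$. Applying (C) to $\Om_t$ and using \eqref{eq:semigroup}, we get $a(t)\in I$ and
\begin{equation}\label{eq:a}
g(a(t))=\sqrt\pi\,\big(t-a(t)\big).
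\end{equation}
Hence
$$F(t)=\frac{g(t)}{t-a(t)}=\sqrt\pi+m(a(t),t),$$
which is \eqref{eq:idea}. Equation \eqref{eq:a} also reads $t=a(t)+g(a(t))/\sqrt\pi$. The right-hand side increases with $a(t)$, so $s<t$ forces $a(s)<a(t)$. We may thus apply \eqref{eq:chords} to the triples $a(s)<s<t$ and $a(s)<a(t)<t$:
$$F(s)-\sqrt\pi=m(a(s),s)\ \ge\ m(a(s),t)\ \ge\ m(a(t),t)=F(t)-\sqrt\pi.$$
If $\Om_t$ is not tangential, these inequalities are strict. If it is tangential, then $\Om_s$ is homothetic to $\Om_t$ by \eqref{eq:semigroup} and (B), so $F(s)=F(t)$. This proves the first assertion.

\medskip
\textbf{\textit{Third step: the threshold $\tau_\Om$.}} The parallel bodies of a disc are discs, so in that case $F$ is constant. Suppose that $\Om$ is not a disc.

We check that $\tau_\Om\le0$ as in \cite{F}. For $t>0$, each boundary point of $\Om_t$ lies on a disc of radius $t$ contained in $\Om_t$, hence on only one supporting line. So the form body of $\Om_t$ is $B$. But $\Om_t$ is not a disc, because $(\Om_t)_{-t}=\Om$ is not. Thus $\Om_t$ is not tangential.

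If $-r(\Om)<t<\tau_\Om$, then $\Om_t$ is tangential by definition. If $t>\tau_\Om$, then some $\Om_{t'}$ with $t'\in I$, $t'<t$, is not tangential, and by (B) neither is $\Om_t$. The first assertion now gives the stated behaviour of $F$ on both intervals. \qed

\subsection{Proof of Theorem \ref{th:derivative}}

Besides Steiner's formula \cite[Section 4.2]{schneider}, we use two further known facts.
\begin{itemize}
\item[(D)] The Cheeger set $C=C^\Om$, taken closed, is convex and of class $C^{1,1}$ \cite[Theorem 1]{AC}. Moreover $\kappa=h(\Om)$ almost everywhere on $\partial C\setminus\partial\Om$; see \cite{parini}.
\item[(E)] Let $\lambda_p$ be the first Dirichlet eigenvalue of the $p$-Laplacian, $p>1$. On smooth convex bodies of positive curvature, $\lambda_p^{-1/p}$ is concave under Minkowski combinations \cite{CCS}, and $\lambda_p\to h$ as $p\to1^+$ \cite[Corollary 6]{KF}.
\end{itemize}

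Letting $p\to1^+$ in (E) shows that $1/h$ is concave on such bodies, as noted in \cite[Section 4.2]{F}. They are dense in $\K^n$ for the Hausdorff distance, and $1/h$ is continuous on $\K^n$ because it is $1$-homogeneous and increasing under inclusion. So $1/h$ is concave on $\K^n$. By \eqref{eq:family}, the function $\rho(t):=1/h(\Om_t)$ is concave.

Being $C^{1,1}$, the convex body $C$ satisfies a uniform interior ball condition. Hence $C=D+\varepsilon B$ for some $D\in\K^n$ and $\varepsilon>0$. For $|t|<\varepsilon$ we then have $C_t=D+(\varepsilon+t)B$. By Steiner's formula, $V(t):=|C_t|$ is a polynomial on this interval, with
$$V'(t)=P(C_t)\qquad\text{and}\qquad V''(0)=\int_{\partial C}\kappa\,d\Hm^{n-1}.$$
Since $C_t\subset\Om_t$, the smooth function $q:=V/V'$ satisfies $q\le\rho$, with equality at $0$. Therefore the one-sided derivatives of $\rho$ satisfy
$$\rho'_-(0)\le q'(0)\le\rho'_+(0).$$
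Concavity gives $\rho'_+(0)\le\rho'_-(0)$, so $\rho'(0)$ exists and equals $q'(0)$. (This is the standard envelope argument for concave functions.) It follows that
$$\frac{d}{dt}\Big|_{t=0}h(\Om_t)=\Big(\frac{V'}{V}\Big)'(0)=\frac1{|C|}\int_{\partial C}\kappa\,d\Hm^{n-1}-h(\Om)^2.$$
For the second expression, write $h(\Om)^2=h(\Om)P(C)/|C|$ and use the last part of (D). \qed

\section{Discussion and applications}\label{s:discussion}

In this section $\Om\in\K^2$, and $I$, $g$, $m$ and $a$ are as in the proof of Theorem \ref{th:main}.

\subsection{Two sharp bounds on the Cheeger constant}

Comparing the chord in \eqref{eq:idea} with its two extreme positions recovers two other inequalities of Ftouhi. The lower bound is from \cite{Fdiagram} and the upper bound from \cite{Fjmaa}.

\begin{proposition}
Every $\Om\in\K^2$ satisfies
$$\sqrt\pi+\frac{P(\Om)}{2\sqrt{|\Om|}}\ \le\ \sqrt{|\Om|}\,h(\Om)\ \le\ \sqrt\pi+\frac{\sqrt{|\Om|}}{r(\Om)}.$$
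\end{proposition}

\begin{proof}
The middle term is $\sqrt\pi+m(a(0),0)$. For $-r(\Om)<x<a(0)$ and $z>0$, \eqref{eq:chords} gives
$$m(0,z)\le m(a(0),0)\le m(x,0)\le\frac{g(0)}{|x|}.$$
Let $x\to-r(\Om)$ and $z\to0^+$, using Steiner's formula $g(z)^2=|\Om|+P(\Om)z+\pi z^2$.
\end{proof}

\subsection{The areas of inner parallel sets}

The comparison that we bypassed, \cite[inequality (5)]{F}, is also the starting point of \cite{FFS}. It follows from \eqref{eq:chords} as well. Let $\widetilde\Om_t:=\Om_t/g(t)$, which has unit area.

\begin{proposition}
Let $s<t$ in $I$ and $0<\delta<r(\widetilde\Om_t)$. Then $|(\widetilde\Om_t)_{-\delta}|\ge|(\widetilde\Om_s)_{-\delta}|$, and the inequality is strict if $\Om_t$ is not a tangential body.
\end{proposition}

\begin{proof}
We may assume $\delta<r(\widetilde\Om_s)$, since otherwise the right-hand side is zero and the left-hand side is positive. Set $b(x):=x-\delta g(x)$, so that $b(s)\in I$. Whenever $b(x)\in I$, scaling and \eqref{eq:semigroup} give
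$$0<\sqrt{|(\widetilde\Om_x)_{-\delta}|}=\frac{g(b(x))}{g(x)}=1-\delta\,m(b(x),x).$$
By \eqref{eq:chords},
$$\frac{b(t)-b(s)}{t-s}=1-\delta\,m(s,t)\ge1-\delta\,m(b(s),s)>0.$$
Thus $b(s)<b(t)$, and \eqref{eq:chords} yields $m(b(s),s)\ge m(b(s),t)\ge m(b(t),t)$, strictly if $\Om_t$ is not tangential.
\end{proof}

\section{Conclusion}

Identity \eqref{eq:idea} reduces Theorem \ref{th:main} to the three-chord inequality for one concave function. Inner bodies, outer bodies and the equality case are all handled by the same computation. The dimension matters only through formula (C), so the argument does not address the higher-dimensional conjecture in \cite{F}.

\begin{thebibliography}{99}

\bibitem{AC} F. Alter and V. Caselles, Uniqueness of the Cheeger set of a convex body, \emph{Nonlinear Anal.} 70 (2009), 32--44.

\bibitem{CCS} A. Colesanti, P. Cuoghi and P. Salani, Brunn--Minkowski inequalities for two functionals involving the $p$-Laplace operator, \emph{Appl. Anal.} 85 (2006), 45--66.

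\bibitem{crasta} G. Crasta, Anisotropic perimeter and isoperimetric quotient of inner parallel bodies, arXiv:2101.03307.

\bibitem{DL} G. Domokos and Z. L\'angi, The isoperimetric quotient of a convex body decreases monotonically under the Eikonal abrasion model, \emph{Mathematika} 65 (2019), 119--129.

\bibitem{FFS} Z. Fattah, I. Ftouhi and G. Saracco, Monotonicity and evolution of total isoperimetric profiles under Minkowski regularization, arXiv:2610.29704.

\bibitem{Fjmaa} I. Ftouhi, On the Cheeger inequality for convex sets, \emph{J. Math. Anal. Appl.} 504 (2021), 125443.

\bibitem{Fdiagram} I. Ftouhi, Complete systems of inequalities relating the perimeter, the area and the Cheeger constant of planar domains, arXiv:2501.02281.

\bibitem{F} I. Ftouhi, The monotonicity of the Cheeger constant for parallel bodies, \emph{J. Optim. Theory Appl.} 206 (2025), article 44. Numbering follows arXiv:2412.20917.

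\bibitem{KF} B. Kawohl and V. Fridman, Isoperimetric estimates for the first eigenvalue of the $p$-Laplace operator and the Cheeger constant, \emph{Comment. Math. Univ. Carolin.} 44 (2003), 659--667.

\bibitem{KLR} B. Kawohl and T. Lachand-Robert, Characterization of Cheeger sets for convex subsets of the plane, \emph{Pacific J. Math.} 225 (2006), 103--118.

\bibitem{larson} S. Larson, A bound for the perimeter of inner parallel bodies, \emph{J. Funct. Anal.} 271 (2016), 610--619.

\bibitem{matheron} G. Matheron, La formule de Steiner pour les \'erosions, \emph{J. Appl. Probab.} 15 (1978), 126--135.

\bibitem{parini} E. Parini, An introduction to the Cheeger problem, \emph{Surv. Math. Appl.} 6 (2011), 9--21.

\bibitem{RS} C. Richter and E. Saor\'in G\'omez, On the monotonicity of the isoperimetric quotient for parallel bodies, \emph{J. Geom. Anal.} 32 (2022). Numbering follows arXiv:2003.14182.

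\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second expanded edition, Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
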